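\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,xcolor,mdframed}
\mdfsetup{linecolor=white,backgroundcolor=gray!20}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\proof}{\noindent{\em Proof. }}
\newcommand{\proofend}{\hfill$\Box$\medskip}

\title{Size-Free Relaxation Bounds for Flocking with Fixed Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the time it takes for all velocities to come within $\eps$ of their limits in the Vicsek-Cucker-Smale model, for birds that start in the unit ball and keep fixed weights. Chazelle and Karntikoon, assuming normalized initial speeds and a fixed threshold for edge creation, gave a bound that is polynomial in the number of birds and exponential in the number of flocks. Under the same assumptions, we prove a bound of $O(\eps^{-3/2}\log(1/\eps))$, which depends on neither number nor on the weights. The exponent $3/2$ is optimal. For a fixed interaction radius, the bound extends to arbitrary speeds if the threshold is removed or if the birds' self-weights stay bounded away from zero. The proof reduces flocking to a one-dimensional diffusion with a limited supply of diffusivity.
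\end{abstract}

\section{Introduction}

The Vicsek-Cucker-Smale model~\cite{CS,V}, in the form studied by Chazelle and Karntikoon~\cite{CK}, describes $n\ge2$ birds with positions $x_i(t)$ and velocities $v_i(t)$ in $\mathbb R^3$. Starting from $\|x_i(0)\|\le1$, they obey
\begin{equation}\label{model}
\begin{cases}
\,x_i(t+1)=x_i(t)+v_i(t+1);\\
\,v_i(t+1)=v_i(t)+a_i\sum_{j\in N_i(t)}\bigl(v_j(t)-v_i(t)\bigr),
\end{cases}
\end{equation}
where $N_i(t)$ is the neighborhood of $i$ in an undirected graph $G_t$, whose components are called {\em flocks}. The weights do not change over time and satisfy $0<a_i\le1/(|N_i(t)|+1)$ for all $t$. Let $\rho=\min_ia_i$. The least {\em self-weight} $\kappa=\inf_{i,t}(1-a_i|N_i(t)|)$ then satisfies $\kappa\ge\max\{\rho,1/n\}$.

Given a radius $r\in(0,1]$, the graph $G_0$ joins all pairs of birds at distance at most $r$. Under the {\em metric rule}, so does every $G_t$. Under the {\em threshold rule} of~\cite{CK}, a pair that was not an edge of $G_{t-1}$ must also satisfy $\|v_i(t)-v_j(t)\|>\eps_o$ to enter $G_t$, for a fixed $\eps_o\in(0,1/2]$. Each velocity has a limit $v_i^\infty$, as we will see. For $0<\eps\le1/2$, the {\em relaxation time} $T_\eps$ is the first time from which $\|v_i(t)-v_i^\infty\|\le\eps$ holds forever for all $i$. Logarithms are to the base~2.

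Under the threshold rule and the normalization
\begin{equation}\label{norm}
\|v_i(0)\|\le\sqrt{\rho/n}\qquad\text{for all }i,
\end{equation}
Theorem~1.1 of~\cite{CK} bounds the relaxation time by
\[
O(n^2/\rho)\log(1/\eps)+O(n^2/\rho)^{m+2}\log(n/\rho),
\]
where $m$ is the maximum number of flocks. Our main result deletes the second term and caps the first by a function of $\eps$ alone.

\medskip
\begin{mdframed}
\begin{theorem}\label{main}
Under the threshold rule and~(\ref{norm}), for any number of flocks,
\[
T_\eps=O\Bigl(\min\bigl\{\eps^{-3/2},\,n^2/\rho\bigr\}\log(1/\eps)\Bigr),
\]
with a constant that depends only on $\eps_o$. Conversely, for any $r,\eps_o$ and all small enough $\eps$, some group of birds meeting these assumptions has $T_\eps=\Omega\bigl((r/\eps)^{3/2}\bigr)$.
\end{theorem}
\end{mdframed}
\medskip

Condition~(\ref{norm}) is restrictive: once $n$ is large compared with $1/\eps_o^2$, it prevents the creation of any edge. We derive the upper bound from a result that places no limit on the speeds.

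\medskip
\begin{mdframed}
\begin{theorem}\label{general}
Allow either rule and arbitrary initial velocities, and put $h=2/\kappa\le2n$. Under the metric rule, or if no edge is ever created, one may take $h=2^{14}$ instead. Then:
\begin{itemize}
\item[(a)] $T_\eps=O\bigl(h\,\eps^{-3/2}\log(n/\eps)\bigr)$;
\item[(b)] $T_\eps=O_r\bigl(h\,\eps^{-3/2}\log(h/\eps)\bigr)$;
\item[(c)] $T_\eps=O\bigl(\gamma h^2\eps^{-3/2}\bigr)$, where $\gamma=\max_ia_i/\rho$;
\item[(d)] under the threshold rule, $T_\eps=O_{\eps_o}\bigl((n^2/\rho)\log(1/\eps)\bigr)$.
\end{itemize}
Constants are absolute unless a subscript says otherwise. For fixed $r$, the worst case over all groups with equal weights and $\kappa\ge3/4$ is $\Theta(\eps^{-3/2})$ as $\eps\to0$.
\end{theorem}
\end{mdframed}
\medskip

The previous bounds for this model grow with the size of the group. For a variant with time-varying weights, Chazelle~\cite{C14} showed that the flying directions settle in exponential time, whereas the network may need a tower of exponentials. (Our results concern velocities only.) The analysis in~\cite{CK}, later incorporated in~\cite{CK2}, goes through the $s$-energy~\cite{C19}, which is where the exponent $m$ comes from. We do not use the $s$-energy, but we keep a geometric insight of~\cite{C14,CK}: in the long run, a bird flies nearly along its line of sight from the origin.

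In~\S\ref{forced}, we show that an agreement system driven by bounded antisymmetric forces spreads like $t^{1/3}$, up to a logarithm. In~\S\ref{flock}, we observe that the deviations from the lines of sight form such a system, and we deduce the upper bounds. The lower bounds are proven in~\S\ref{lower}. We leave open whether the logarithm is needed in the bound $O(\eps^{-3/2}\log(1/\eps))$ for unequal weights, and whether the dependence on $\kappa$ is needed for fast birds under the threshold rule.

\section{Forced Agreement Systems}\label{forced}

Let $(G_t)_{t\ge0}$ be undirected graphs on $[n]$, and give vertex $i$ a {\em mass} $q_i=1/a_i$ such that $q_i\ge|N_i(t)|+1$ for all $t$. A {\em forced agreement system} consists of reals $y_i(t)$ with $y_i(0)\le0$ and
\begin{equation}\label{fas}
y_i(t+1)=y_i(t)+a_i\sum_{j\in N_i(t)}\bigl(y_j(t)-y_i(t)+\xi_{ij}(t)\bigr),
\end{equation}
where $\xi_{ij}(t)=-\xi_{ji}(t)\in[-1,1]$. The right-hand side is a convex combination of $y_i(t)$ and the numbers $y_j(t)+\xi_{ij}(t)$, so $y_i(t)\le t$.

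We assume that $[n]$ is partitioned into $K$ nonempty {\em cells}, and that the mass of each vertex is at least the size of its cell; hence $\sum_ia_i\le K$. We also assume one of two conditions, each of which comes with a value $h\ge2$:
\begin{itemize}
\item[(A)] $|N_i(t)|\le(1-\kappa)q_i$ for all $i,t$, where $0<\kappa\le1$. Here $h=2/\kappa$.
\item[(B)] For each $t$, the vertices can be placed in $\mathbb R^3$ so that the graph $H_t$ of all pairs at distance at most $r$ contains $G_t$, and $q_i\ge\deg_{H_t}(i)+1$. Here $h=2^{14}$.
\end{itemize}

\subsection{The excess}

The {\em excess} of the system above $\theta$ is $\Phi_t(\theta)=\sum_iq_i(y_i(t)-\theta)_+$, a convex nonincreasing function of $\theta$. We say that $i$ is {\em near} $\theta$ at time $t$ if $|y_i(t)-\theta|<h$, and {\em far} otherwise. Only the near vertices can make the excess grow.

\begin{lemma}\label{flux}
If $\nu$ vertices of total mass $\mu$ are near $\theta$ at time $t$, then $\Phi_{t+1}(\theta)-\Phi_t(\theta)\le\min\{\nu^2,\mu\}$.
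\end{lemma}
\proof
Write $y_i$ for $y_i(t)-\theta$, and consider the cut defined by $S=\{i:y_i(t+1)>\theta\}$. Suppose it is crossed by $e$ edges of $G_t$, of which $c_i$ are incident to $i$. Multiply~(\ref{fas}) by $q_i$ and sum over $S$. The edges inside $S$ cancel out, which leaves
\[
\Phi_{t+1}(\theta)\le e+\sum_{i\in S}(q_i-c_i)y_i+\sum_{i\notin S}c_iy_i .
\]
For $0\le c\le q$ and real $y$, we have $cy-qy_+\le-\min\{c,q-c\}|y|$; therefore
\begin{equation}\label{cut}
\Phi_{t+1}(\theta)-\Phi_t(\theta)\le e-\sum_i\min\{c_i,q_i-c_i\}\,|y_i| .
\end{equation}
We say that $i$ {\em pays} for its cut edges if its term in the sum is at least $c_i$. Under~(A), $\min\{c_i,q_i-c_i\}\ge\kappa c_i$, so every far vertex pays. The unpaid cut edges join near vertices, and there are at most $\min\{\nu^2/4,\mu\}$ of them.

Under (B), a far vertex pays if $c_i\le q_i-c_i$; call the other far vertices {\em bad}. Tile space with half-open cubes of side $r/2$. Each cube induces a clique of $H_t$, and the edges incident to its vertices end in at most $125$ cubes (the $5\times5\times5$ block around it). Let cube $C$ hold $b_C$ bad vertices and $\nu_C$ near ones. Since $q_i-c_i\ge1+\deg_{H_t}(i)-c_i$, the number $q_i-c_i$ is at least the number of vertices in the cube of $i$ that lie on the same side of the cut as $i$. The bad vertices thus contribute at least $(h/2)\sum_Cb_C^2$ to the sum in~(\ref{cut}).

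At most $\frac{125}2\sum_Cb_C^2$ edges join two bad vertices. Every other unpaid cut edge has a near endpoint, which gives the bound $\mu$. Next, by $b_C\nu_{C'}\le\frac{125}2b_C^2+\frac1{250}\nu_{C'}^2$, at most $\frac{125^2}2\sum_Cb_C^2+\nu^2/2$ edges join a bad vertex to a near one. At most $\nu^2/4$ cut edges join two near vertices. As $125^2+125\le h$, the bound $\nu^2$ follows.
\proofend

\subsection{An upper bound}

Fix a horizon $\tau\ge1$. Let $Y$ be the largest of $0$ and the numbers $y_i(t)$ for $t\le\tau$, and let $\gamma=\max_ia_i/\min_ia_i$.

\medskip
\begin{mdframed}
\begin{theorem}\label{spread}
A forced agreement system with $K$ cells that satisfies (A) or (B) obeys the three bounds
\begin{itemize}
\item[(a)] $Y=O\bigl((Kh^2\tau\log^2(n\tau))^{1/3}\bigr)$;
\item[(b)] $Y=O\bigl(K(Kh^2\tau\log^2(2K\tau))^{1/3}\bigr)$;
\item[(c)] $Y=O\bigl(h^2+(\gamma^2Kh^2\tau)^{1/3}\bigr)$.
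\end{itemize}
\end{theorem}
\end{mdframed}
\medskip

For equal masses, Lemma~\ref{flux} is a discrete form of $\partial_t\Phi\le c(\Phi'')^2$. The corresponding equality is the twice-integrated porous medium equation, whose fronts advance like $t^{1/3}$~\cite{Vaz}; links between that equation and one-dimensional alignment models are surveyed in~\cite{MMPZ}. For unequal masses, we read the lemma as a linear diffusion inequality whose coefficient is arbitrary but has a bounded sum over space. We then integrate the product of the time derivative and the second space derivative, a device borrowed from Krylov's maximum principle~\cite{K}, and iterate over levels in the manner of De Giorgi.

\medskip
\proof
Put $\theta_k=2hk$ and $F_k(t)=\Phi_t(\theta_k)$. For any sequence $f$, write $\Delta f_k=f_{k-1}-2f_k+f_{k+1}$. Let $\nu_k$, $\mu_k$ and $A_k$ be the sums of $1$, $q_i$ and $a_i$, respectively, over the vertices near $\theta_k$ at time $t$. Cauchy-Schwarz gives $\nu_k^2\le A_k\mu_k$, while
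\[
\Delta F_k(t)=\sum_iq_i\bigl(2h-|y_i(t)-\theta_k|\bigr)_+\ge h\mu_k .
\]
Set $\lambda_k(t)=\min\{1,A_k\}/h\le1/2$. By Lemma~\ref{flux}, and because no vertex is near two levels at once,
\begin{equation}\label{diffusion}
F_k(t+1)\le F_k(t)+\lambda_k(t)\Delta F_k(t)
\qquad\text{and}\qquad\sum_k\lambda_k(t)\le K/h .
\end{equation}
The running maximum $U_k(t)=\max_{s\le t}F_k(s)$ is convex and nonincreasing in $k$. It vanishes for large $k$, and $U_k(0)=0$ for $k\ge0$. Since $\lambda_k\le1/2$, the expression $F_k+\lambda_k\Delta F_k$ is nondecreasing in each of $F_{k-1},F_k,F_{k+1}$. Together with $\Delta U_k\ge0$, this implies that
\begin{equation}\label{increment}
0\le I_k(t):=U_k(t+1)-U_k(t)\le\lambda_k(t)\Delta U_k(t).
\end{equation}
From now on, $U_k$ without an argument stands for $U_k(\tau)$.

\begin{lemma}\label{decay}
For integers $b\ge0$ and $w\ge1$, let $B=\sum_{k=b+w}^{b+2w-1}\sum_{t<\tau}\lambda_k(t)$. Then $U_{b+2w}\le U_b\sqrt{2B/w^3}$.
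\end{lemma}
\proof
Put $j=b+w$ and $p_k(t)=U_k(t)-U_{k+1}(t)$. By convexity, $p_{j-1}(t)\le U_b/w$ for $t\le\tau$. Since $p_k(t+1)-p_k(t)=I_k(t)-I_{k+1}(t)$, summation by parts gives
\begin{align*}
E_t&:=\sum_{k\ge j}I_k(t)\Delta U_k(t)
=I_j(t)p_{j-1}(t)-\sum_{k\ge j}p_k(t)\bigl(p_k(t+1)-p_k(t)\bigr)\\
&\;=I_j(t)p_{j-1}(t)+\frac12\sum_{k\ge j}\bigl(p_k(t)^2-p_k(t+1)^2\bigr)
+\frac12\sum_{k\ge j}\bigl(I_k(t)-I_{k+1}(t)\bigr)^2 .
\end{align*}
By~(\ref{increment}) and $\lambda_k\le1/2$, the last term is at most $\sum_{k\ge j}I_k(t)^2\le E_t/2$. When we sum over $t<\tau$, the middle term telescopes to a nonpositive number, because $p_k(0)=0$; hence $\sum_{t<\tau}E_t\le2U_jU_b/w\le2U_b^2/w$. Finally, (\ref{increment}) shows that $I_k(t)^2\le\lambda_k(t)I_k(t)\Delta U_k(t)$ so, by Cauchy-Schwarz,
\[
wU_{b+2w}\le\sum_{k=j}^{j+w-1}\sum_{t<\tau}I_k(t)
\le\Bigl(B\sum_{t<\tau}E_t\Bigr)^{1/2}\le U_b\sqrt{2B/w}.
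\]
\proofend

Given an integer $\ell\ge1$, take $w=\lceil(8K\tau/(h\ell))^{1/3}\rceil$ and apply the lemma to $2\ell$ consecutive blocks of $2w$ levels. By~(\ref{diffusion}), their values of $B$ add up to at most $K\tau/h$. At least $\ell$ of the blocks thus have $B\le w^3/8$, and each of these halves $U$. With $g=4\ell w$, we obtain, for any $b\ge0$,
\begin{equation}\label{halving}
U_{b+g}\le2^{-\ell}U_b
\qquad\text{and}\qquad
hg\le4h\ell+8(Kh^2\tau\ell^2)^{1/3}.
\end{equation}
In the bounds on $Y$ below, the term $h\ell$ can be dropped, since $Y\le\tau$ and $\min\{\tau,h\ell\}\le(h^2\tau\ell^2)^{1/3}$.

\medskip\noindent{\em Part (a).}
Lemma~\ref{flux} gives $U_0\le n^2\tau$. For $\ell=\lceil\log(n^2\tau)\rceil$, we get $U_g\le1$. All masses are at least $1$, so $Y\le2hg+1$, which proves~(a).

\medskip\noindent{\em Part (b).}
To remove $n$, we must stop the halving while the excess is still large. By~(\ref{fas}), the quantity $(y_i(t)-\theta-1)_+$ grows by at most $a_i\sum_j(y_j(t)-\theta)_+$ in one step. Thus, for $\theta\ge0$,
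\begin{equation}\label{stop}
\max_{t\le\tau}y_i(t)\le\theta+1+a_i\sum_{t<\tau}\sum_j(y_j(t)-\theta)_+ .
\end{equation}
We treat the cells in nonincreasing order of size. Suppose that those already treated stay at or below $\theta_b$ through time $\tau$ (initially, $b=0$), and let $s$ be the size of the next one. At most $Ks$ vertices are ever near $\theta_{b+1}$ during that period, so $U_{b+1}\le K^2s^2\tau$ by Lemma~\ref{flux}. With $\ell=\lceil\log(4K^3\tau^4)\rceil$ and $k=b+1+g$, it follows from~(\ref{halving}) that $U_k\le s^2/(4K\tau^3)$.

Consider the sum $\sum_j(y_j(t)-\theta_k)_+$ for $t\le\tau$. The cells of size less than $s/(2K\tau^2)$ hold at most $s/(2\tau^2)$ vertices, each contributing at most $\tau$. All other vertices have mass at least $s/(2K\tau^2)$, so together they contribute at most $2K\tau^2U_k/s\le s/(2\tau)$. The sum is therefore at most $s/\tau$. The vertices of the current cell have $a_i\le1/s$ and, by~(\ref{stop}), they do not exceed $\theta_k+2\le\theta_{k+1}$. After $K$ rounds, we find that $Y\le2hK(g+2)$, which proves~(b).

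\medskip\noindent{\em Part (c).}
Let $\bar a=\max_ia_i$ and $u_k=\tau\bar a^2U_k/h^2$. At any time $t\le\tau$, the vertices near the levels $k\ge b+w$ exceed $\theta_b$ by at least $hw$, so their total mass is at most $U_b/(hw)$. Since $a_i\le\bar a^2q_i$, we have $B\le u_b/w$ in Lemma~\ref{decay}; hence $u_{b+2w}\le u_b/2$ for $w=\lceil(8u_b)^{1/4}\rceil$. Iterate from $b=0$ for as long as $u_b>1$. The step lengths are dominated by a geometric series, so we reach a level $k=O(u_0^{1/4})$ with $u_k\le1$. By~(\ref{stop}),
\[
Y\le\theta_k+1+\tau\bar a^2U_k\le2hk+1+h^2 .
\]
With $\rho=\min_ia_i$, we also have $U_0\le Yn/\rho$ and $\bar a^2n/\rho=\gamma^2\rho n\le\gamma^2K$. It follows that $Y=O\bigl(h^2+(\gamma^2Kh^2\tau Y)^{1/4}\bigr)$, and solving for $Y$ proves~(c).
\proofend

\section{The Relaxation Time of Flocking}\label{flock}

Let $z_i(t)=x_i(t)-tv_i(t)$. This is the point from which bird $i$ would have started had it always flown at its current velocity. Put $Z(t)=\max_i\|z_i(t)\|$. Lemma~3.1 of~\cite{CK} amounts to $Z(t)=O(n^2/\rho)^{m+2}\log t$. We accept a faster growth in $t$ in exchange for a much smaller coefficient.

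\subsection{Radial flight}

By~(\ref{model}), $z_i(t+1)=x_i(t)-tv_i(t+1)$; hence
\[
z_i(t+1)=z_i(t)+a_i\sum_{j\in N_i(t)}\bigl(z_j(t)-z_i(t)+x_i(t)-x_j(t)\bigr).
\]
For any unit vector $\omega$, the numbers $y_i(t)=(\langle\omega,z_i(t)\rangle-1)/r$ thus form a forced agreement system, with $\xi_{ij}(t)=\langle\omega,x_i(t)-x_j(t)\rangle/r$.

To define the cells, cover the unit ball with at most $(5/r)^3$ disjoint cubes of side $r/2$. The birds that start in a given cube form a clique of $G_0$, so the mass of each of them is at least their number. This gives $K\le125/r^3$. Condition~(A) always holds. Condition~(B) holds with $H_t=G_t$ under the metric rule, and with $H_t=G_0$ if no edge is ever created. Since $\omega$ is arbitrary and $rK^{1/3}\le5$, Theorem~\ref{spread} shows that, for $t\ge1$, $Z(t)$ is bounded by each of
\begin{equation}\label{Z}
O\bigl((h^2t\log^2(nt))^{1/3}\bigr),\quad
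O_r\bigl((h^2t\log^2(2t))^{1/3}\bigr),\quad
O\bigl(h^2+(\gamma^2h^2t)^{1/3}\bigr).
\end{equation}

\begin{lemma}\label{velocity}
The limits $v_i^\infty$ exist and, if $f(t)$ is any of the bounds in~(\ref{Z}), then $\|v_i(t)-v_i^\infty\|=O(f(t)/t)$ for $t\ge1$.
\end{lemma}
\proof
For $s\ge2$ and $t\ge1$,
\[
\frac{x_i(s)}s-\frac{x_i(s-1)}{s-1}=-\frac{z_i(s)}{s(s-1)}
\qquad\text{and}\qquad
v_i(t)=\frac{x_i(t)}t-\frac{z_i(t)}t .
\]
By~(\ref{Z}), $x_i(t)/t$ and $v_i(t)$ converge to a common limit, and
\[
\|v_i(t)-v_i^\infty\|\le\frac{f(t)}t+\sum_{s>t}\frac{f(s)}{s(s-1)}
\le\sum_{j\ge0}\frac{f(2^jt)}{2^jt}.
\]
The claim follows from $f(2^jt)\le2^{j/3}(j+1)f(t)$.
\proofend

The three resulting error bounds are of order $(h\log(nt)/t)^{2/3}$, $(h\log(2t)/t)^{2/3}$, and $h^2/t+(\gamma h/t)^{2/3}$. Requiring them to be at most $\eps$, and recalling that $h=O(n)$, proves parts (a), (b) and (c) of Theorem~\ref{general}.

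\subsection{Flock fragmentation}

We now prove part (d), taking $h=2/\kappa\le2n$. If $\eps\ge\sqrt{\rho/n}$, then (a) already gives $T_\eps=O\bigl(n(n/\rho)^{3/4}\log(n/\rho)\bigr)=O(n^2/\rho)$. We may thus assume that $n/\rho<\eps^{-2}$.

Two birds within distance $r$ of each other at time $t$ have velocities at most $(r+2Z(t))/t$ apart. By~(\ref{Z}), this is at most $\eps_o$ from some time $t_o=O_{\eps_o}(n\log n)$ on. No edge is created after $t_o$, although flocks may still split. To allow for this, we follow
\[
W(t)=\sum_F\,\min_{u\in\mathbb R^3}\sum_{i\in F}q_i\|v_i(t)-u\|^2,
\]
where $F$ ranges over the flocks at time $t$. Neighbors differ in velocity by at most $1$ at time $t_o$, so $W(t_o)\le n^3/\rho$.

Lemma~2.2 of~\cite{CK} states that one averaging step, applied to reals $f_i$, lowers $\sum_iq_if_i^2$ by at least $\frac12\sum_i\max_{j\in N_i(t)}(f_i-f_j)^2$. Apply it within a flock to one coordinate of the velocities, centered at its mass-weighted mean. If these numbers span an interval of length $d$, then $\sum_iq_if_i^2\le nd^2/\rho$, and Cauchy-Schwarz along a path between the extremes shows that the drop is at least $d^2/(2n)$. Splitting a flock cannot increase $W$, so
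\[
W(t+1)\le\Bigl(1-\frac{\rho}{2n^2}\Bigr)W(t)\qquad\text{for }t\ge t_o .
\]
At any time $t\ge t_o$, the velocities of a flock lie in a ball of radius $\sqrt{W(t)}$. They stay in it, since these birds never again have a neighbor from outside the flock. Therefore $T_\eps\le t_o+O(n^2/\rho)\log(n/(\rho\eps))$, and (d) follows from $n/\rho<\eps^{-2}$.
\proofend

\subsection{Normalized speeds}

Assume the threshold rule and~(\ref{norm}). Averaging keeps all speeds at most $\sqrt{\rho/n}$, so $T_\eps=0$ unless $\eps<2\sqrt{\rho/n}$, in which case $\log(n/\eps)=O(\log(1/\eps))$. If $2\sqrt{\rho/n}\le\eps_o$, no edge is ever created and we take $h=2^{14}$. Otherwise,
\[
\kappa\ge\max\{\rho,1/n\}\ge\sqrt{\rho/n}>\eps_o/2
\]
and we take $h=2/\kappa<4/\eps_o$. In both cases, Theorem~\ref{general}(a) yields $T_\eps=O\bigl(\eps_o^{-1}\eps^{-3/2}\log(1/\eps)\bigr)$. Together with part~(d), this proves the upper bound of Theorem~\ref{main}.
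\proofend

\section{Slow Groups}\label{lower}

Both of our constructions stretch a clique into a long chain. We describe them for $r=1$; the general case follows by multiplying all positions and velocities by~$r$. Pairwise distances never decrease, so the two rules produce the same orbit.

\subsection{A thread between two clusters}

Let $n=3L\ge96$ be even and $V=1/(12n^2)$. The birds fly on a line and start from $x_i(0)=X_i+v_i(0)$, with the following data:
\[
\begin{array}{l|c|c|c}
 & X_i & v_i(0) & a_i\\ \hline
\text{left cluster: } i\le L & -1/3 & -V & 1/(24n^3)\\
\text{thread: } L<i\le2L & (2i-n-1)/n & 0 & 1/(16n)\\
\text{right cluster: } i>2L & 1/3 & V & 1/(24n^3)
\end{array}
\]
The graph $G_0$ is complete, (\ref{norm}) holds, and all speeds remain at most $V$. The birds of a cluster share the same trajectory.

\begin{lemma}\label{order}
Positions and velocities are nondecreasing in $i$ at all times.
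\end{lemma}
\proof
Assume this up to time $t$. No distance has decreased so far, so $G_t$ joins all pairs within distance $1$. Write $v_i(t+1)=v_i(t)+a_i(P_i^+-P_i^-)$, where $P_i^+$ and $P_i^-$ are the sums of $|v_j(t)-v_i(t)|$ over the neighbors $j>i$ and $j<i$, respectively. Fix $L\le i\le2L$ and let $\delta=v_{i+1}(t)-v_i(t)$. Any neighbor $j>i+1$ of $i$ is a neighbor of $i+1$, so $P_i^+\le P_{i+1}^++n\delta$. Either $a_i\le a_{i+1}$, or $i=2L$ and $P_{i+1}^+=0$. In both cases, $a_iP_i^+\le a_{i+1}P_{i+1}^++\delta/16$. Symmetrically, $a_{i+1}P_{i+1}^-\le a_iP_i^-+\delta/16$. The new velocity gap is thus at least $7\delta/8\ge0$, and the positions remain sorted as well.
\proofend

We use a discrete version of a conservation law known for Cucker-Smale dynamics on the line~\cite{HKPZ,LT}. For $i<j$, put $d_{ij}(t)=x_j(t)-x_i(t)$ and $d_{ij}(-1)=X_j-X_i$. Define the {\em slack} $\sigma_{ij}(t)=1-d_{ij}(s)\ge0$, where $s\le t$ is the last time at which $(i,j)$ was an edge. We always have $d_{ij}(t)\ge1-\sigma_{ij}(t)$ and, once the edge is broken, $\sigma_{ij}(t)\le2V$.

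The differences $v_j(s)-v_i(s)=d_{ij}(s)-d_{ij}(s-1)$, summed over the times $s\le t$ at which the edge is present, telescope to $1-\sigma_{ij}(t)-(X_j-X_i)\le1$. A bird of the right cluster therefore loses at most $\rho n=V/2$ in velocity, so that cluster always moves at velocity at least $V/2$. Likewise, the left one moves at velocity at most $-V/2$. For a bird $i$ of the thread, the terms other than the slacks add up to $(n-i)-(i-1)+nX_i=0$, since $\sum_jX_j=0$. This leaves
\begin{equation}\label{conserve}
16n\,v_i(t+1)=\sum_{j<i}\sigma_{ji}(t)-\sum_{j>i}\sigma_{ij}(t)=D_{i-1}(t)-D_i(t),
\end{equation}
where $D_k(t)=\sum_{i\le k<j}\sigma_{ij}(t)$.

We claim that the edge $(2L,2L+1)$ survives through time $n^3$. Suppose it is broken at time $t$. So are all $2L^2$ edges across that cut, and $D_{2L}(t)\le4L^2V=1/27$. By~(\ref{conserve}), $D_k(t)\le1/27+16nLV<1/2$ for $L\le k<2L$, so each of the $L$ corresponding gaps $d_{k,k+1}(t)$ exceeds $1/2$. The clusters are then more than $L/2+1$ apart. But their distance is at most $2/3+2V(t+1)$, which forces $t>n^3$.

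Between times $n^3/2$ and $n^3$, bird $2L$ thus advances by at least $Vn^3/4-1\ge Vn^3/8$. Its velocity is at least $V/4$ at some time $t>n^3/2$.

On the other hand, its limit velocity $w$ is at most $V/8$. Indeed, if $w>0$, let $k$ be the largest index with $v_k^\infty<w$; note that $L\le k<2L$. All the edges $(j,i)$ with $j\le k<i$ eventually break. Summing~(\ref{conserve}) over $k<i\le2L$ and letting $t\to\infty$ gives $16n(2L-k)w\le2Vn(2L-k)$, as desired.

After scaling by $r$, we conclude that $T_\eps>n^3/2$ whenever $\eps<r/(96n^2)$. Choosing the largest such multiple of $6$ for $n$ completes the proof of Theorem~\ref{main}.
\proofend

\subsection{Equal weights}

It remains to prove the last claim of Theorem~\ref{general}, whose upper bound is part~(c). Take $L\ge2$ copies of a regular $M$-gon inscribed in a circle of diameter $1$ centered at the origin, and put a bird of weight $1/(4n)$ at each vertex, where $n=LM$. Ring $k$ flies along the axis of the circle, with position $s_k(t)$ and velocity $u_k(t)$; initially, $s_k(0)=0$. By symmetry, the rings stay rigid and
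\begin{equation}\label{rings}
u_k(t+1)=u_k(t)+\frac1{4L}\sum_l\varphi_M\bigl(|s_k(t)-s_l(t)|\bigr)\bigl(u_l(t)-u_k(t)\bigr),
\end{equation}
where $\varphi_M(d)$ is the fraction of a ring within range of a given bird of another ring at axial distance $d$. As $M\to\infty$, $\varphi_M$ converges uniformly to the continuous function $\varphi(d)=\frac2\pi\arccos(\min\{d,1\})$.

We choose $u(0)$ with zero sum and gaps $u_{k+1}(0)-u_k(0)\in[0,1]$. For any nonincreasing kernel with values in $[0,1]$, the argument of Lemma~\ref{order} shows that a velocity gap keeps at least half of its value at each step. Fix $\tau\ge L^3$ such that $L^{3/2}(1-1/(2L^3))^\tau\le\eps$.

First run~(\ref{rings}) with $\varphi$ in place of $\varphi_M$. The position gaps at time $\tau$ depend continuously on the initial velocity gaps. The $k$-th position gap is $0$ if the $k$-th velocity gap starts at $0$, and at least $1/2$ if it starts at $1$. The Poincar\'e-Miranda theorem~\cite{Ku} says that a continuous map $f:[0,1]^p\to\mathbb R^p$ has a zero if, for each $k$, $f_k\le0$ on the face where coordinate $k$ is $0$ and $f_k\ge0$ on the opposite face. Some choice of $u(0)$ thus makes every position gap equal to $1/2$ at time $\tau$.

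Keep this $u(0)$ and return to $\varphi_M$. For $M$ large enough, the position gaps at time $\tau$ lie in $[1/3,2/3]$ and $\varphi_M(2/3)\ge1/2$. Up to time $\tau$, consecutive rings are then coupled with strength at least $1/2$. The weighted Laplacian in~(\ref{rings}) has its eigenvalues in $[0,L]$, and the spectral gap of a path on $L$ vertices is at least $4/L^2$; hence
\[
\|u(t+1)\|_2\le\Bigl(1-\frac1{2L^3}\Bigr)\|u(t)\|_2\qquad\text{for }t<\tau .
\]
In particular, $\|u(\tau)\|_2\le\eps$, so all limit speeds are at most $\eps$.

By the third bound in~(\ref{Z}), there is a constant $0<c<1$ such that, for large $L$, $Z(t_1)\le L/24$ at $t_1=\lfloor cL^3\rfloor$. Suppose that $T_\eps\le t_1$. Then $\|u(t_1)\|_\infty\le2\eps$, so $\|s(t_1)\|_\infty\le L/24+2\eps L^3$ and $\|s(\tau)-s(t_1)\|_2\le4\eps L^3\sqrt L$. The rings are at least $1/3$ apart at time $\tau$; therefore
\[
\frac L{12}\le\frac{\|s(\tau)\|_2}{\sqrt L}\le\frac L{24}+6\eps L^3 .
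\]
This fails if $\eps<1/(144L^2)$. Taking the largest such $L$ gives $T_\eps>t_1=\Omega(\eps^{-3/2})$ and completes the proof of Theorem~\ref{general}.
\proofend

\end{document}
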